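\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tB}{\mathtt{B}}
\newcommand{\tC}{\mathtt{C}}
\newcommand{\tK}{\mathtt{K}}
\newcommand{\tM}{\mathtt{M}}
\newcommand{\tN}{\mathtt{N}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal E-Values for Curved and Constrained Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An e-variable is called simple if it is the likelihood ratio of the alternative to a single element of the null; it is then growth-optimal. We characterize the existence of simple e-variables when the null is an arbitrary closed subset of a regular exponential family. Gr\"unwald et al.\ (2024) treated nulls that fill the whole family, under three preconditions on the parameter spaces, and asked about curved families and generalized linear models. We drop the preconditions and show that all exponential tilts of an alternative have simple e-variables exactly when one explicit function is convex. For smooth curved nulls this can be checked by comparing two information matrices. For alternatives inside the family, convexity of the null in the mean-value parameters is necessary. It is always sufficient if and only if the variance function satisfies the weak Ma--Trudinger--Wang condition of optimal transport. As applications we classify all nulls in the Gaussian model with unknown variance, and all generalized linear models with intercept, tested against the saturated model.
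\end{abstract}

\section{Introduction}
The reverse information projection (RIPr) of \citet{Li99} and \citet{LB00} was developed for mixture density estimation. It has since become the basis of optimal testing with e-values: \citet{GHK24} and, in full generality, \citet{LRR25} showed that the best e-variable against a given alternative is its likelihood ratio to the RIPr. This projection is taken onto the convex hull of the null, and is rarely available in closed form. Sometimes, however, it is an element of the null itself, and can be found by maximizing a likelihood.

\citet{GLHBJ24}, henceforth GLHBJ, explained this phenomenon for nulls that are regular exponential families. Many hypotheses have a different form. Inequality constraints, bounds on an effect size and regressions with a noncanonical link all give constrained or curved subsets of such a family. Here we treat all closed subsets. We recall the necessary notions in Section~\ref{sec:evars}, describe the results in Section~\ref{sec:overview}, and fix the setting in Sections~\ref{sec:setting} and~\ref{sec:generated}.

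\subsection{E-variables}\label{sec:evars}
Let $\cP$ be a null hypothesis for data $U$. A statistic $S\ge0$ is an \emph{e-variable} if $\E_P[S]\le1$ for all $P\in\cP$. We say that an alternative $Q$, with density $q$, \emph{has a simple e-variable} if $S=q/p$ is an e-variable for the density $p$ of some $P\in\cP$. Any other e-variable $S'$ then satisfies $\E_Q[S'/S]\le\E_P[S']\le1$, and hence $\E_Q[\log(S'/S)]\le0$. Thus $S$ is \emph{growth-rate optimal} (GRO). Its product over independent repetitions is again simple, so that one computation solves the problem at all sample sizes; see \citet{KG22} for stopping times.

\subsection{Main Result and Overview}\label{sec:overview}
Let $\cE$ be a regular exponential family with sufficient statistic $X$. Tilting $Q$ by $X$ produces a second family $\cQ$. Write $\Sigma_p(\mu)$ and $\Sigma_q(\mu)$ for the covariance matrices of $X$ at mean $\mu$ in the two families. Theorem~1 of GLHBJ concerns $\cP=\cE$. It assumes that the mean-value space of $\cQ$ is convex, that it is contained in that of $\cE$, and that the canonical spaces are nested the other way. Its conclusion is that all members of $\cQ$ have simple e-variables if and only if $\Sigma_q\preceq\Sigma_p$ everywhere, in the positive semidefinite order.

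Our Theorem~\ref{thm:main} allows any closed $\cP\subseteq\cE$ and makes none of these three assumptions. Its criterion is convexity of a function $h$: the Cram\'er rate function of $Q$ minus the maximized log-likelihood of the null. It also shows that, once the likelihood has unique maximizers, local validity of all the likelihood ratios implies their global validity. We draw three consequences.
\begin{enumerate}
\item For curved families, left open in Section~6 of GLHBJ, the role of $\Sigma_q\preceq\Sigma_p$ is played by an inequality between the covariance of the score and the expected negative Hessian of the log-likelihood.
\item For $\cP=\cE$, the three assumptions become conclusions (Corollary~\ref{cor:full}). This also shows that Proposition~3 of GLHBJ holds in every dimension, which answers another of their questions.
\item For alternatives in $\cE$, the null must be convex in the mean-value parameters. Theorem~\ref{thm:convex} identifies exactly the families in which every convex null works. Applied to generalized linear models, the results show that the extension contemplated by GLHBJ holds only in special cases (Proposition~\ref{prop:glm}).
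\end{enumerate}

The family $\cQ$ and the idea of passing from local to global e-variables are due to GLHBJ. \citet{HG24} continue their work, still with $\cP=\cE$, by analyzing the opposite covariance ordering and the asymptotic e-power. For constrained nulls, the results we know concern particular families. \citet{TG23} treat convex nulls for two Bernoulli means, \citet{TM26} several Bernoulli means, and \citet{LRR25} one-sided nulls in dimension one. GLHBJ report a local-to-global argument of \citet{Liang23} for one curved null in stratified tables. The preprint \citet{MCS26} shows by example that convexity in the \emph{canonical} parameters is not enough, and gives a sufficient condition for certain convex Gaussian nulls with unknown scale.

Section~\ref{sec:local} deals with local e-variables and Section~\ref{sec:main} with global ones. Examples are in Section~\ref{sec:examples}, the proofs of the theorems in Section~\ref{sec:proofs}, and open questions in Section~\ref{sec:conclusion}.

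\subsection{Formal Setting}\label{sec:setting}
Fix a distribution $P^0$ for $U$ and a statistic $X=t(U)\in\R^d$ that is not concentrated on a hyperplane. Densities are taken relative to $P^0$. Put
\[
\psi_p(\beta)=\log\E_{P^0}[e^{\beta^TX}],\qquad p^\beta=e^{\beta^TX-\psi_p(\beta)},\qquad \tB_p=\{\beta:\psi_p(\beta)<\infty\}.
\]
We assume that $\cE=\{P^\beta:\beta\in\tB_p\}$ is regular, that is, $\tB_p$ is open. Then $\nabla\psi_p$ is a diffeomorphism from $\tB_p$ onto $\tM_p$, the interior of the convex support of $X$ \citep{BN78}. Its inverse is $\beta_p=\nabla I_p$, where $I_p$ is the convex conjugate of $\psi_p$, and $\nabla^2I_p=\Sigma_p^{-1}$. Superscripts denote canonical parameters and subscripts denote means, so $P_\mu=P^{\beta_p(\mu)}$.

The null is
\[
\cP=\{P^\beta:\beta\in\tC\}=\{P_\nu:\nu\in\tN\},
\]
where $\tC$ is any nonempty, relatively closed subset of $\tB_p$ and $\tN=\nabla\psi_p(\tC)$. For $x\in\tM_p$ let
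\begin{equation}\label{eq:L}
L_x(\beta)=\beta^Tx-\psi_p(\beta)=I_p(x)-D(P_x\|P^\beta),\qquad \ell(x)=\sup_{\beta\in\tC}L_x(\beta),
\end{equation}
with $D$ the Kullback--Leibler divergence. A maximizer of $L_x$ over $\tC$ is called a \emph{projection} of $x$. If there is only one, we denote it by $\pi(x)$.

\subsection{The Alternatives Generated by a Simple One}\label{sec:generated}
Let $Q$ have density $q$. As in the setting of GLHBJ, we suppose that under $Q$ the statistic $X$ has a moment generating function near $0$ and a nonsingular covariance matrix. Put
\[
\psi_q(b)=\log\E_Q[e^{b^TX}],\qquad q^b=q\,e^{b^TX-\psi_q(b)},\qquad \tB_q=\{b:\psi_q(b)<\infty\}.
\]
The set $\tB_q$ need not be open. Let $\cQ$ consist of all $Q^b$, $b\in\tB_q$, under which $X$ has a finite mean, and let $\tM_q$ be the set of these means. We call $\cQ$ \emph{steep} if none of its members has its parameter on the boundary of $\tB_q$. Finally, let $I_q$ be the conjugate of $\psi_q$, and let $\tK$ be the interior of the convex support of $X$ under $Q$. The following facts are proved in Appendix~\ref{app:details}.

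\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] We have $\tM_q\subseteq\tK\subseteq\tM_p$. On $\tK$, the function $I_q$ is finite and differentiable, and $b(x):=\nabla I_q(x)$ is the only $b$ with $I_q(x)=b^Tx-\psi_q(b)$. For all $b\in\R^d$, $\psi_q(b)=\sup_{x\in\tK}\{b^Tx-I_q(x)\}$.
\item[(b)] If $Q^b$ has mean $\mu$, then $b=b(\mu)$. For every $x\in\tK$, $Q^{b(x)}$ belongs to $\cQ$.
\item[(c)] $\cQ$ is steep if and only if $\tM_q=\tK$. In that case $\nabla^2I_q=\Sigma_q^{-1}$ on $\tK$.
\item[(d)] For $x\in\tM_p$ and $c\in\R$, the set $\{\beta\in\tC:L_x(\beta)\ge c\}$ is compact, so projections exist. If every $x\in\tK$ has only one projection, then $\pi$ is continuous on $\tK$.
\end{enumerate}
\end{lemma}

By (b) we may write $Q_\mu$ for the member of $\cQ$ with mean $\mu$. When $\pi(\mu)$ is defined, our candidate e-variable is
\[
S_\mu=q_\mu/p^{\pi(\mu)}.
\]

\section{Existence of Simple Local E-Variables}\label{sec:local}
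For $b\in\tB_q$ and $\beta,\beta'\in\tB_p$, substituting the densities gives
\begin{equation}\label{eq:expect}
\log\E_{P^{\beta'}}\bigl[q^b/p^\beta\bigr]=\psi_q(b+\beta'-\beta)-\psi_q(b)-\psi_p(\beta')+\psi_p(\beta),
\end{equation}
where both sides may be $+\infty$. For $\beta\in\tC$, we call $q^b/p^\beta$ a \emph{local} e-variable if \eqref{eq:expect} is nonpositive for all $\beta'$ in a neighborhood of $\beta$ in $\tC$. For contrast, ordinary e-variables are called \emph{global}.

Call the null \emph{smooth} if $\tC$ is a connected embedded $C^2$ submanifold of $\tB_p$, of positive dimension and without boundary. Suppose for the rest of this section that the null is smooth and $\cQ$ is steep. A pair $(\mu,\beta)\in\tK\times\tC$ is \emph{stationary} if $\beta$ is a stationary point of $L_\mu$ on $\tC$. In a chart $\theta\mapsto\beta(\theta)$ with Jacobian $\dot\beta$, define at such a pair
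\[
W=\dot\beta^T\Sigma_q(\mu)\dot\beta,\qquad J=-\nabla_\theta^2L_\mu(\beta(\theta)).
\]
Under $Q_\mu$, these are the covariance of the null score and the expected negative Hessian of the null log-likelihood, familiar from misspecified models \citep{White82}. Note that $W$ is positive definite.

With $b=b(\mu)$ and $\delta=\beta'-\beta$, the right side of \eqref{eq:expect} equals
\[
\bigl\{\psi_q(b+\delta)-\psi_q(b)-\delta^T\mu\bigr\}+L_\mu(\beta')-L_\mu(\beta).
\]
The term in braces is $\frac12\delta^T\Sigma_q(\mu)\delta+o(\|\delta\|^2)$. So in the chart, at $\beta'=\beta$, the expression vanishes, has the same gradient as $L_\mu$, and has Hessian $W-J$. The second derivative test yields the following counterpart of Proposition~2 of GLHBJ. Conditions of this kind are also standard for mixture likelihoods \citep{Lindsay83}.

\begin{proposition}\label{prop:local}
Let the null be smooth and $\cQ$ steep. If $q_\mu/p^\beta$ is a local e-variable, then $(\mu,\beta)$ is stationary and $W\preceq J$. If $(\mu,\beta)$ is stationary and $J-W$ is positive definite, then $q_\mu/p^\beta$ is a local e-variable.
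\end{proposition}

\section{Existence of Simple Global E-Variables (Main Result)}\label{sec:main}
We return to general $\cP$ and $\cQ$. Define the continuous function
\begin{equation}\label{eq:h}
h(x)=I_q(x)-\ell(x)=I_q(x)-I_p(x)+\min_{P\in\cP}D(P_x\|P),\qquad x\in\tK.
\end{equation}
An affine function $A$ \emph{supports} $h$ at $x$ if $A\le h$ on $\tK$ and $A(x)=h(x)$. We first settle the question for a single alternative.

\begin{proposition}\label{prop:point}
Let $\mu\in\tM_q$. Then $Q_\mu$ has a simple e-variable if and only if some affine function supports $h$ at $\mu$. In that case $\mu$ has only one projection, and the simple e-variable is $S_\mu$.
\end{proposition}

This criterion involves all of $h$. If we ask it of all members of $\cQ$ at once, it can be replaced by local conditions.

\begin{theorem}\label{thm:main}
Let $\cP$ be any nonempty closed subset of a regular exponential family, and let $\cQ$ be generated by $Q$ as in Section~\ref{sec:generated}. The following are equivalent.
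\begin{enumerate}
\item Every member of $\cQ$ has a simple e-variable.
\item $h$ is convex on $\tK$.
\item Every $x\in\tK$ has only one projection, and for all $\mu\in\tM_q$, $S_\mu$ is a global e-variable, hence GRO against $Q_\mu$.
\item Every $x\in\tK$ has only one projection, and for all $\mu\in\tM_q$, $S_\mu$ is a local e-variable.
\end{enumerate}
If the null is smooth and $\cQ$ is steep, consider also:
\begin{enumerate}
\item[5.] $W\preceq J$ at every stationary pair.
\end{enumerate}
Statement 5 implies 1--4, and it implies that $\pi(x)$ is the only stationary point of $L_x$ on $\tC$, for each $x\in\tK$. Conversely, 1--4 imply 5 whenever the set of stationary pairs is connected. This is so if $\cP=\cE$, and if $\tN\subseteq\tK$; in particular it is so if $q>0$.
\end{theorem}

Uniqueness cannot be omitted from statement~4. For a two-point null, all likelihood ratios are local e-variables, while $h$ has a concave kink wherever the two points tie. In statement~5, uniqueness comes for free.

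\subsection{Simplifying Situations}
The last expression in \eqref{eq:h} has two parts: $I_q-I_p$, and the divergence to the null. We consider the two situations in which one of them vanishes. The first is that of GLHBJ.

\begin{corollary}\label{cor:full}
Let $\cP=\cE$. The following are equivalent.
\begin{enumerate}
\item[(i)] $q_\mu/p_\mu$ is a global e-variable for all $\mu\in\tM_q$.
\item[(ii)] $q_\mu/p_\mu$ is a local e-variable for all $\mu\in\tM_q$.
\item[(iii)] $\cQ$ is steep and $\Sigma_q(\mu)\preceq\Sigma_p(\mu)$ for all $\mu\in\tM_q$.
\end{enumerate}
If they hold, then $\tM_q$ is a convex subset of $\tM_p$ and
\begin{equation}\label{eq:incl}
\tB_p-\beta_p(\mu)\subseteq\tB_q-b(\mu)\qquad\text{for all }\mu\in\tM_q.
\end{equation}
Moreover, $\cQ$ is steep as soon as \eqref{eq:incl} holds, or $\tM_q=\tM_p$, or $\tB_q$ is open.
\end{corollary}

\begin{proof}
The left side of \eqref{eq:incl} is a neighborhood of $0$, so \eqref{eq:incl} makes every $b(\mu)$ interior. If $\tM_q=\tM_p$, then $\tM_q=\tK$. An open $\tB_q$ contains no boundary points. This proves the last claim. By \eqref{eq:expect}, (i) implies \eqref{eq:incl}, hence steepness, hence convexity of $\tM_q=\tK$. Finally, $\pi=\beta_p$, and in canonical coordinates $W=\Sigma_q(\mu)$ and $J=\Sigma_p(\mu)$. Theorem~\ref{thm:main} now gives the equivalences.
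\end{proof}

The conclusions of the corollary are precisely the three preconditions of GLHBJ. Their statements 2--4, which we have not listed, are the monotone-gradient, tangent-plane and dual forms of the convexity of $I_q-I_p$. The last sentence of the corollary shows that, under the covariance ordering, equality of the mean-value spaces or of the canonical spaces is enough for all three preconditions. This is their Proposition~3, now for all $d$.

The second situation is that of alternatives inside $\cE$. Take $Q=P^0$. Then $\cQ=\cE$ and $\tK=\tM_p$, and we drop the subscripts $p$ and $q$ from $\tM$, $\Sigma$ and $I$. The function $h$ becomes
\[
h_\tN(x)=\min_{\nu\in\tN}D(P_x\|P_\nu).
\]
Call $\tN$ \emph{simply testable} if every member of $\cE$ has a simple e-variable for the null given by $\tN$. As always, $\tN$ is nonempty and relatively closed in $\tM$.

\begin{theorem}\label{thm:convex}
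In any regular exponential family, every simply testable $\tN$ is convex. Furthermore, the following are equivalent.
\begin{enumerate}
\item[(a)] Every convex $\tN$ is simply testable.
\item[(b)] Every nonempty intersection of $\tM$ with a hyperplane is simply testable.
\item[(c)] For all $\xi\in\R^d$ and $r\in\R$, the map $\mu\mapsto\xi^T\Sigma(\mu)\xi$ is concave on $\{\mu\in\tM:\xi^T\mu=r\}$.
\end{enumerate}
\end{theorem}

In words, (c) asks that the variance of each linear statistic be concave as long as the mean of that statistic is held fixed. The two situations can be combined. If $\cE$ satisfies (c) and $Q$ satisfies Corollary~\ref{cor:full}(iii), then both parts of \eqref{eq:h} are convex for every convex $\tN$. All of $\cQ$ then has simple e-variables for every such null.

Condition (c) is the weak form of the condition of \citet{MTW05} for the transport cost $\psi_p(x-y)$. Costs of this form, including log-partition functions, are studied by \citet{KZ20}. The equivalence in Theorem~\ref{thm:convex} is a statistical counterpart of the maximum principle of \citet{Loeper09}; see also \citet{KM10}. We derive it directly from Theorem~\ref{thm:main}, which allows $\psi_p$ to take infinite values.

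\section{Examples}\label{sec:examples}
\subsection{Full Families}
Steepness cannot be dropped from Corollary~\ref{cor:full}(iii). Let $X=U$ have Lebesgue density proportional to $e^{-|u|}/(1+u^4)$ under $Q$. Then $\tB_q=[-1,1]$ and the variances in $\cQ$ are bounded. A Gaussian location null with large enough variance thus satisfies $\Sigma_q\le\Sigma_p$. Yet \eqref{eq:expect} is infinite for large $\beta'$, so no member of $\cQ$ has a simple e-variable.

Proposition~\ref{prop:point} also decides cases in which the covariance ordering holds only in part. In their Section~4.3.3, GLHBJ test the exponential distributions against an inverse Gaussian with shape $\lambda$ and mean $\mu$. They rule out a simple e-variable for $\mu>\lambda/2$ and examine smaller $\mu$ numerically. Here $h''(x)=\lambda/x^3-1/x^2$, so up to an affine term
\[
h(x)=\frac{\lambda}{2x}+\log x,\qquad x>0.
\]
This function is convex on $(0,\lambda]$, decreasing up to $\lambda/2$, and increasing afterwards. Its tangent at any $\mu\le\lambda/2$ therefore supports it. A tangent with positive slope does not, since $h(x)/x\to0$ as $x\to\infty$. Hence a simple e-variable exists if and only if $\mu\le\lambda/2$.

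\subsection{Counts and Contingency Tables}
The variance function is constant for Gaussian location families, linear for the Poisson family, and equal to $\operatorname{diag}(\mu)-\mu\mu^T/n$ for the multinomial family. In each case $\xi^T\Sigma\xi$ is concave on all of $\tM$, and this property is preserved by independent products. In any such product the simply testable nulls are thus exactly the convex ones. This recovers the Bernoulli results for convex nulls cited in Section~\ref{sec:overview} and supplies their converse. The negative multinomial family, with $\Sigma(\mu)=\operatorname{diag}(\mu)+\mu\mu^T/n$, satisfies (c) although its variance function is not concave.

\subsection{The Gaussian Model with Unknown Variance}
Let $\cE=\{N(m,\sigma^2I_n):m\in\R^n,\sigma>0\}$ for data $Y\in\R^n$. Then $X=(Y,\|Y\|^2)$ and $\mu=(m,\mu_2)$ with $\mu_2=\|m\|^2+n\sigma^2$.

\begin{proposition}\label{prop:gauss}
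A closed null in this model is simply testable if and only if it is convex in the coordinates $(m,\|m\|^2+n\sigma^2)$.
\end{proposition}

\begin{proof}
We check (c); for $n=1$, compare the examples of \citet{KZ20}. If $\xi^TX=a^TY$, its variance $\|a\|^2(\mu_2-\|m\|^2)/n$ is concave. Otherwise, up to scaling and an additive constant, $\xi^TX=\|Y-c\|^2$ for some $c\in\R^n$. If its mean $r=\|m-c\|^2+n\sigma^2$ is fixed, its variance is
\[
2n\sigma^4+4\sigma^2\|m-c\|^2=\tfrac2n\bigl(r^2-\|m-c\|^4\bigr),
\]
which is concave as well.
\end{proof}

Averaging mean-value parameters with weights $w_j$ gives
\[
m=\sum w_jm_j,\qquad \sigma^2=\sum w_j\sigma_j^2+\tfrac1n\sum w_j\|m_j-m\|^2.
\]
So for closed $G\subseteq\R^n$, the null `$m\in G$, $\sigma$ arbitrary' is simply testable exactly when $G$ is convex. The GRO e-variable against $N(m,s^2I_n)$ then has denominator $N(m^\circ,(s^2+\|m-m^\circ\|^2/n)I_n)$, where $m^\circ$ is the point of $G$ nearest to $m$. Linear subspaces give the regression example of GLHBJ. Sign, monotonicity and norm constraints are covered too.

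Next let $G$ be closed and convex with $0\in G$. Since $\sum w_j\sigma_j\le\sigma$, the null `$m/\sigma\in G$' is convex. This includes upper bounds on a signal-to-noise ratio. For instance, take $n=1$ and the null $m\le\delta\sigma$ with $\delta\ge0$. Against $N(m,s^2)$ with $m>\delta s$, the GRO denominator is $N(\delta\sigma,\sigma^2)$, where $\sigma$ is the positive root of $\sigma^2+\delta m\sigma=m^2+s^2$. In contrast, the curved family $m=\delta\sigma$ with $\delta\ne0$ is not convex, and so is not simply testable.

\subsection{The Behrens--Fisher Problem}
Without (c), convexity of the null may be of no help at all. Take $n_j$ observations from a normal distribution in group $j=1,2$, with separate unknown variances. The null of equal means is a hyperplane section of $\tM$. We claim that \emph{no} Gaussian alternative with means $m_1\ne m_2$ has a simple e-variable.

Let its variances be $s_j^2$, and shift the data so that a projection has common mean $0$. The likelihood equations give null variances $\sigma_j^2=s_j^2+m_j^2$ and $\sum n_jm_j/\sigma_j^2=0$. In particular both $m_j$ are nonzero. Put $a_j=\sigma_j^2/m_j$ and $v_j=s_j^2\sigma_j^2/m_j^2$, so that $v_j+\sigma_j^2=a_j^2$ and $\sum n_j/a_j=0$. The likelihood ratio of one observation in group $j$ is proportional to $\exp\{-(y-a_j)^2/(2v_j)\}$. Its expectation under $N(c,\tau^2)$ is therefore proportional to
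\[
(v_j+\tau^2)^{-1/2}\exp\Bigl\{-\frac{(a_j-c)^2}{2(v_j+\tau^2)}\Bigr\},
\]
and equals $1$ at $(c,\tau^2)=(0,\sigma_j^2)$. For small $c\ne0$ choose $\tau_j^2=(a_j-c)^2-v_j>0$. Under this element of the null, the full likelihood ratio has expectation $\prod_j(1-c/a_j)^{-n_j}>\exp(c\sum n_j/a_j)=1$. The claim follows from Proposition~\ref{prop:point}.

\subsection{Generalized Linear Models}
Let $Y_1,\dots,Y_n$ be independent, from a regular one-dimensional natural exponential family with mean-value space $\tM_1$ and variance function $V$. Let $g:\tM_1\to\R$ be a $C^2$ link with nowhere vanishing derivative; functions act on vectors coordinatewise. Let $\Lambda\subsetneq\R^n$ be the column space of a fixed design with intercept, so that $\one\in\Lambda$. The null is $\tN=\{\nu\in\tM_1^n:g(\nu)\in\Lambda\}$. Call the design \emph{stratified} if $\Lambda$ consists of all vectors that are constant on the blocks of some partition of $\{1,\dots,n\}$.

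\begin{proposition}\label{prop:glm}
\begin{enumerate}
\item The null is simply testable in the saturated model if and only if $V$ is concave and, in addition, $g$ is affine or the design is stratified.
\item Let the link be canonical, the response family non-Gaussian, and the rows of the design distinct. Enlarge the model by covariates, to a column space $\Lambda_1\supsetneq\Lambda$. Then every neighborhood of every null distribution in the larger model contains an alternative without a simple e-variable.
\end{enumerate}
\end{proposition}

\begin{proof}
1. If $g$ is affine or the design is stratified, then $\tN=\Lambda\cap\tM_1^n$ is convex. If also $V$ is concave, then (c) holds and Theorem~\ref{thm:convex} applies.

Conversely, let $\tN$ be simply testable, and put $F=g^{-1}$. Then $\tN$ is a convex submanifold. Its affine hull has the same dimension, so its tangent space is the same at all points. At $F(\theta)$ this space is $F'(\theta)\circ\Lambda$, with $\circ$ the coordinatewise product, and at $\theta=c\one$ it is $\Lambda$. Thus $F'(c\one+tu)\circ v\in\Lambda$ for $u,v\in\Lambda$, $c\in g(\tM_1)$ and small $t$. Differentiation gives $F''(c)\,u\circ v\in\Lambda$. So either $g$ is affine, or $\Lambda$ is a subalgebra of $\R^n$ containing $\one$, which means that the design is stratified. Either way $\tN=\Lambda\cap\tM_1^n$.

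Now take $c\in\tM_1$, $0\ne w\perp\Lambda$, $\nu=c\one$ and $\mu=\nu+\epsilon w$. Since $\Sigma(\nu)=V(c)I_n$, the pair is stationary, so $W\preceq J$ by Theorem~\ref{thm:main}. By formula \eqref{eq:affine} below, with $\xi=\one$, this gives $\sum_iV(c+\epsilon w_i)\le nV(c)+\epsilon V'(c)\sum_iw_i$. Letting $\epsilon\to0$ yields $V''(c)\le0$.

2. Let $\kappa$ be the cumulant function of the response family, with open domain $\Theta$. Take as $\cE$ the larger model, a regular family with sufficient statistics $w^TY$, $w\in\Lambda_1$. Suppose that all alternatives in an open ball around a null point of its mean-value space have simple e-variables. By Proposition~\ref{prop:point}, $h$ is convex on that ball. Its zero set there is then a convex submanifold of dimension $\dim\Lambda<\dim\Lambda_1$, and lies in a hyperplane. So for some $0\ne w\in\Lambda_1$, the function $\sum_iw_i\kappa'(\theta_i)$ is constant on a nonempty relatively open subset of $\Lambda\cap\Theta^n$. By analyticity it is constant on this whole convex set.

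As the rows of the design are distinct, some $u\in\Lambda$ has distinct entries. Put $\theta=c\one+tu$, and differentiate once in $c$ and $j$ times in $t$ at $t=0$:
\[
\kappa^{(j+2)}(c)\sum_iw_iu_i^j=0\qquad(c\in\Theta,\ j\ge0).
\]
A nondegenerate distribution with polynomial cumulant function is Gaussian \citep{Mar39}, so no derivative of $\kappa$ vanishes identically. Hence $\sum_iw_iu_i^j=0$ for all $j$. The Vandermonde determinant gives $w=0$, a contradiction.
\end{proof}

Thus linear probability models and additive Poisson models have simple e-variables for every design. Logistic and log-linear models with distinct covariate rows do not, even when a single coefficient is tested and the effect is arbitrarily small.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:convex}}\label{sec:proofs}
The idea is to represent likelihood ratios by affine functions, in such a way that e-variables correspond to minorants of $h$. For $b\in\tB_q$, $\beta\in\tC$ and $x\in\tK$, put
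\[
H_\beta(x)=I_q(x)-L_x(\beta),\qquad A_{b,\beta}(x)=b^Tx-\psi_q(b)-L_x(\beta).
\]
Then $h=\min_{\beta\in\tC}H_\beta$, and the minimum at $x$ is attained exactly at the projections of $x$. The function $A_{b,\beta}$ is affine with slope $b-\beta$. By Lemma~\ref{lem:facts}(a), $A_{b,\beta}(x)\le H_\beta(x)$, with equality if and only if $b(x)=b$. The same part of the lemma turns \eqref{eq:expect} into
\begin{equation}\label{eq:key}
\log\E_{P^{\beta'}}\bigl[q^b/p^\beta\bigr]=\sup_{x\in\tK}\bigl\{A_{b,\beta}(x)-H_{\beta'}(x)\bigr\}.
\end{equation}
Taking the supremum over $\beta'\in\tC$, we obtain
\begin{equation}\label{eq:minorant}
q^b/p^\beta\text{ is a global e-variable}\iff A_{b,\beta}\le h\text{ on }\tK.
\end{equation}
This exchange of suprema is the device behind the duality of \citet{Toland78} for differences of convex functions.

\paragraph{Proposition~\ref{prop:point} and $(1)\Leftrightarrow(2)\Leftrightarrow(3)$}
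Fix $x\in\tK$. Suppose that $q^{b(x)}/p^\beta$ is an e-variable, with $\beta\in\tC$. Then $A_{b(x),\beta}\le h$, while $A_{b(x),\beta}(x)=H_\beta(x)\ge h(x)$. So $A_{b(x),\beta}$ supports $h$ at $x$, and $\beta$ is a projection of $x$.

Conversely, let $A$ support $h$ at $x$, and let $\beta$ be any projection of $x$. Then $A\le H_\beta$ with equality at $x$. Since $H_\beta$ is differentiable, $A$ is its tangent $A_{b(x),\beta}$. The slope of $A$ thus determines $\beta$, so the projection is unique. By \eqref{eq:minorant}, $q^{b(x)}/p^\beta$ is an e-variable.

Taking $x=\mu\in\tM_q$ proves Proposition~\ref{prop:point}. If (1) holds, then by Lemma~\ref{lem:facts}(b) the first argument applies at every $x\in\tK$. So $h$ is a supremum of affine functions, which gives (2). If (2) holds, then $h$ is supported at every point of the open set $\tK$, and the second argument gives (3). Clearly (3) implies both (1) and (4).

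\paragraph{$(4)\Rightarrow(2)$}
We first show that each $x\in\tK$ has an affine $A$ with $A(x)=h(x)$ and $A\le h$ near $x$. Let $b=b(x)$ and let $\mu$ be the mean of $Q^b$; it can differ from $x$ if $\cQ$ is not steep. Put $\beta=\pi(\mu)$ and $A=A_{b,\beta}$. The nonnegative convex function $H_\beta-A$ vanishes at $\mu$ and at $x$, hence on the segment $[\mu,x]$.

Let $T=\{y\in[\mu,x]:\pi(y)=\beta\}$. It contains $\mu$, and it is closed because $\pi$ is continuous. Take $y\in T$. For all $z$ near $y$, $\pi(z)$ lies in the neighborhood of $\beta$ on which $S_\mu$ has expectation at most $1$. Then \eqref{eq:key} with $\beta'=\pi(z)$ gives
\begin{equation}\label{eq:localsupport}
A(z)\le H_{\pi(z)}(z)=h(z).
\end{equation}
For $z$ on the segment this reads $H_\beta(z)\le h(z)$, so $z\in T$. Thus $T$ is also open in the segment, and $x\in T$. Now $A(x)=H_\beta(x)=h(x)$, and \eqref{eq:localsupport} holds near $x$, as required.

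Suppose that $h$ is not convex. Then on some segment, $h$ minus its chord is a continuous function $k:[0,1]\to\R$ with $k(0)=k(1)=0$ and positive maximum. Let $t_0\in(0,1)$ be the largest maximizer. By the above, $k(t)\ge k(t_0)+s(t-t_0)$ near $t_0$, for some $s$. Maximality forces $s=0$. But then the points just beyond $t_0$ are maximizers too, a contradiction.

\paragraph{$(5)\Rightarrow(2)$}
Fix $x\in\tK$. Since $J\succeq W\succ0$, all stationary points of $L_x$ on $\tC$ are nondegenerate local maxima. We show that there is only one, by a classical argument \citep[compare][]{MSS81}. Consider the gradient ascent flow of $L_x$ on $\tC$, in the induced Euclidean metric. By Lemma~\ref{lem:facts}(d), each forward trajectory stays in a compact set. It therefore exists for all time and accumulates at a stationary point. Nondegenerate local maxima are asymptotically stable, so the trajectory converges, and the basins of attraction are open. They are disjoint and cover the connected set $\tC$. Hence there is one stationary point, and it must be $\pi(x)$.

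Apply the implicit function theorem to $\nabla_\theta L_x(\beta(\theta))=0$. It shows that $\pi$ is $C^1$ with Jacobian $\dot\beta J^{-1}\dot\beta^T$. By stationarity, $\nabla\ell=\pi$. Therefore, with $\Sigma_q=\Sigma_q(x)$,
\[
\nabla^2h(x)=\Sigma_q^{-1}-\dot\beta J^{-1}\dot\beta^T\succeq\Sigma_q^{-1}-\dot\beta W^{-1}\dot\beta^T\succeq0.
\]
The last step holds because $\Sigma_q^{1/2}\dot\beta(\dot\beta^T\Sigma_q\dot\beta)^{-1}\dot\beta^T\Sigma_q^{1/2}$ is an orthogonal projection matrix.

\paragraph{$(3)\Rightarrow(5)$}
Let $\Gamma$ be the set of stationary pairs, assumed connected. The graph of $\pi$ is a nonempty subset of $\Gamma$, closed by continuity of $\pi$. On this graph $W\preceq J$, by Proposition~\ref{prop:local} and $\tM_q=\tK$. In particular $J$ is invertible there. By the implicit function theorem, $\pi(x)$ has a neighborhood in $\tC$ containing exactly one stationary point of $L_z$, for each $z$ near $x$. By continuity this point is $\pi(z)$. So the graph is also open in $\Gamma$, and equals $\Gamma$. This proves (5).

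If $\cP=\cE$, then $\Gamma$ is the graph of $\beta_p$ over $\tK$, which is connected. In general, $(x,\beta)$ is stationary if and only if $x-\nabla\psi_p(\beta)$ is orthogonal to $\tC$ at $\beta$. If $\tN\subseteq\tK$, we can thus move $x$ along a segment to $\nabla\psi_p(\beta)$ without leaving $\Gamma$. This joins every pair to the connected set $\{(\nabla\psi_p(\beta),\beta):\beta\in\tC\}$. Finally, $q>0$ implies $\tK=\tM_p\supseteq\tN$. Theorem~\ref{thm:main} is proved. \qed

\paragraph{Theorem~\ref{thm:convex}: necessity of convexity}
If $\tN$ is simply testable, then $h_\tN$ is convex by Theorem~\ref{thm:main}. Hence so is $\tN=\{h_\tN\le0\}$.

\paragraph{Affine nulls}
Along a line $\nu_t=\nu+t\eta$ we have $L_\mu(\beta_p(\nu_t))=I(\nu_t)+\nabla I(\nu_t)^T(\mu-\nu_t)$, so
\begin{equation}\label{eq:derivative}
-\frac{d}{dt}D(P_\mu\|P_{\nu_t})=\frac{d}{dt}L_\mu(\beta_p(\nu_t))=\eta^T\Sigma(\nu_t)^{-1}(\mu-\nu_t).
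\end{equation}
Let $\tN$ be the intersection of $\tM$ with an affine subspace of positive dimension. This null is smooth, and we use the mean $\nu$ as its parameter. By \eqref{eq:derivative}, $(\mu,\nu)$ is stationary if and only if $\xi:=\Sigma(\nu)^{-1}\eta$ is orthogonal to $\mu-\nu$ for every direction $\eta$ of $\tN$. Put $\phi(s)=\xi^T\Sigma(\nu+s(\mu-\nu))\xi$. The derivative of \eqref{eq:derivative} at $t=0$ is $\nabla^3I(\nu)[\eta,\eta,\mu-\nu]-\phi(0)$. By symmetry of third derivatives, its first term is
\[
\frac{d}{ds}\Big|_{s=0}\eta^T\Sigma(\nu+s(\mu-\nu))^{-1}\eta=-\phi'(0).
\]
Since also $\dot\beta\eta=\xi$, we find
\begin{equation}\label{eq:affine}
\eta^TW\eta=\phi(1),\qquad \eta^TJ\eta=\phi(0)+\phi'(0).
\end{equation}

\paragraph{(b)$\Leftrightarrow$(c)}
For $d=1$ both statements are trivially true, so let $d\ge2$. By Theorem~\ref{thm:main} and \eqref{eq:affine}, (b) holds if and only if
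\begin{equation}\label{eq:tangent}
\phi(1)\le\phi(0)+\phi'(0)
\end{equation}
for all hyperplanes, all their stationary pairs and all their directions. In each such case $\xi\perp\mu-\nu$. Conversely, every triple $(\mu,\nu,\xi)$ with $\mu\ne\nu$ and $\xi\perp\mu-\nu$ arises in this way: take the hyperplane through $\nu$ with normal $\Sigma(\nu)^{-1}(\mu-\nu)$, and $\eta=\Sigma(\nu)\xi$. For all these triples together, \eqref{eq:tangent} says that $\xi^T\Sigma\xi$ lies below its tangents on each convex set $\{\mu\in\tM:\xi^T\mu=r\}$. This is (c).

\paragraph{(c)$\Rightarrow$(a)}
Let $\tN$ be convex and $\mu\in\tM\setminus\tN$; for $\mu\in\tN$ the constant $1$ is a simple e-variable. Let $\nu$ minimize $D(P_\mu\|P_\nu)$ over $\tN$, and put
\[
a=\Sigma(\nu)^{-1}(\mu-\nu),\qquad \tN_0=\{x\in\tM:a^T(x-\nu)=0\},\qquad A=A_{\beta_p(\mu),\beta_p(\nu)}.
\]
We have $a^T(\mu-\nu)>0$. By \eqref{eq:derivative} and convexity, $a^T(\nu'-\nu)\le0$ for all $\nu'\in\tN$.

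We claim that $p_\mu/p_\nu$ is an e-variable for $\tN_0$. For $d=1$ this is trivial. For $d\ge2$, the null $\tN_0$ satisfies statement~5 by \eqref{eq:affine} and (c), and the pair $(\mu,\nu)$ is stationary for it. By Theorem~\ref{thm:main}, $\nu$ therefore corresponds to the projection of $\mu$, and the claim follows. Thus $A\le h_{\tN_0}$ by \eqref{eq:minorant}.

It remains to show that $A(x)\le D(P_x\|P_{\nu'})$ for all $x\in\tM$ and $\nu'\in\tN$. If $a^T(x-\nu)>0$, the segment from $x$ to $\nu'$ meets $\tN_0$ in a point $y$. By \eqref{eq:derivative}, $D(P_x\|\cdot)$ is nondecreasing along rays from $x$, so
\[
A(x)\le h_{\tN_0}(x)\le D(P_x\|P_y)\le D(P_x\|P_{\nu'}).
\]
If $a^T(x-\nu)\le0$, the segment from $\mu$ to $x$ meets $\tN_0$ in a point $y\ne\mu$. There $A(y)\le h_{\tN_0}(y)=0$, whereas $A(\mu)=D(P_\mu\|P_\nu)>0$. As $A$ is affine, $A(x)\le0$. In both cases $A(x)\le h_\tN(x)$, and \eqref{eq:minorant} gives (a). Since (a) contains (b), Theorem~\ref{thm:convex} is proved. \qed

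\section{Conclusion and Future Work}\label{sec:conclusion}
For any closed null in a regular exponential family, the alternatives with simple e-variables correspond to the points at which $h$ has a supporting affine function. This led to a local-to-global theorem without preconditions on the parameter spaces, a matrix criterion for curved nulls, and a description of the families in which convexity of the null is all that matters.

Several questions remain. Where $h$ has no support, as in the Behrens--Fisher problem, our results do not identify the GRO e-variable. Proposition~\ref{prop:glm} does not classify designs with repeated rows when the alternative is unsaturated, although Theorem~\ref{thm:main} applies to any given one with canonical link. Finally, it would be useful to know which further statistical families satisfy condition (c).

\begin{thebibliography}{99}
\bibitem[Barndorff-Nielsen(1978)]{BN78} O.~E. Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

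\bibitem[Gr\"unwald et~al.(2024a)]{GHK24} P.~Gr\"unwald, R.~de Heide and W.~Koolen. Safe testing. \emph{Journal of the Royal Statistical Society, Series B}, 86, 2024.

\bibitem[Gr\"unwald et~al.(2024b)]{GLHBJ24} P.~Gr\"unwald, T.~Lardy, Y.~Hao, S.~K. Bar-Lev and M.~de Jong. Optimal e-values for exponential families: the simple case. arXiv:2404.19465, 2024.

\bibitem[Hao and Gr\"unwald(2024)]{HG24} Y.~Hao and P.~Gr\"unwald. E-values for exponential families: the general case. arXiv:2409.11134, 2024.

\bibitem[Khan and Zhang(2020)]{KZ20} G.~Khan and J.~Zhang. The K\"ahler geometry of certain optimal transport problems. \emph{Pure and Applied Analysis}, 2:397--426, 2020.

\bibitem[Kim and McCann(2010)]{KM10} Y.-H. Kim and R.~J. McCann. Continuity, curvature, and the general covariance of optimal transportation. \emph{Journal of the European Mathematical Society}, 12:1009--1040, 2010.

\bibitem[Koolen and Gr\"unwald(2022)]{KG22} W.~Koolen and P.~Gr\"unwald. Log-optimal anytime-valid e-values. \emph{International Journal of Approximate Reasoning}, 141, 2022.

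\bibitem[Larsson et~al.(2025)]{LRR25} M.~Larsson, A.~Ramdas and J.~Ruf. The numeraire e-variable and reverse information projection. \emph{Annals of Statistics}, 2025.

\bibitem[Li(1999)]{Li99} J.~Q. Li. \emph{Estimation of Mixture Models}. PhD thesis, Yale University, 1999.

\bibitem[Li and Barron(2000)]{LB00} J.~Q. Li and A.~R. Barron. Mixture density estimation. \emph{Advances in Neural Information Processing Systems}, 12:279--285, 2000.

\bibitem[Liang(2023)]{Liang23} H.~Liang. Stratified safe sequential testing for mean effect. Master's thesis, University of Amsterdam, 2023.

\bibitem[Lindsay(1983)]{Lindsay83} B.~G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Annals of Statistics}, 11:86--94, 1983.

\bibitem[Loeper(2009)]{Loeper09} G.~Loeper. On the regularity of solutions of optimal transportation problems. \emph{Acta Mathematica}, 202:241--283, 2009.

\bibitem[Ma et~al.(2005)]{MTW05} X.-N. Ma, N.~S. Trudinger and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. \emph{Archive for Rational Mechanics and Analysis}, 177:151--183, 2005.

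\bibitem[M\"akel\"ainen et~al.(1981)]{MSS81} T.~M\"akel\"ainen, K.~Schmidt and G.~P.~H. Styan. On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. \emph{Annals of Statistics}, 9:758--767, 1981.

\bibitem[Marcinkiewicz(1939)]{Mar39} J.~Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. \emph{Mathematische Zeitschrift}, 44:612--618, 1939.

\bibitem[Model Confidence Sets(2027)]{MCS26} \emph{Model confidence sets via universal inference}. Preprint, arXiv:2612.43041, January 2027.

\bibitem[Toland(1978)]{Toland78} J.~F. Toland. Duality in nonconvex optimization. \emph{Journal of Mathematical Analysis and Applications}, 66:399--415, 1978.

\bibitem[Turner and Gr\"unwald(2023)]{TG23} R.~J. Turner and P.~Gr\"unwald. Exact anytime-valid confidence intervals for contingency tables and beyond. \emph{Statistics and Probability Letters}, 198, 2023.

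\bibitem[Tuynman and Mathieu(2026)]{TM26} A.~Tuynman and T.~Mathieu. Optimal posterior e-values with non-convex parameter sets with applications to voting systems. arXiv:2606.29998, 2026.

\bibitem[White(1982)]{White82} H.~White. Maximum likelihood estimation of misspecified models. \emph{Econometrica}, 50:1--25, 1982.

\bibitem[Rockafellar(1970)]{Rock70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\appendix
\section{Details for Section~\ref{sec:generated}}\label{app:details}
We prove Lemma~\ref{lem:facts} from the following standard facts. The cumulant function of a distribution not concentrated on a hyperplane is lower semicontinuous and strictly convex on its domain. The domain of its conjugate has the same interior as the convex support \citep[Theorems~7.1 and~9.1]{BN78}. The conjugate of a closed, strictly convex function is differentiable on the interior of its domain. Equality in Fenchel's inequality characterizes subgradients. A closed convex function is the conjugate of its conjugate, and the supremum may be restricted to the relative interior of the domain \citep[Theorems~26.3, 23.5 and~12.2, Corollary~12.2.2]{Rock70}.

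\paragraph{(a)}
Each $Q^b$ has the same support as $Q$, and a nondegenerate distribution has its mean in the interior of its convex support. Hence $\tM_q\subseteq\tK$. From $Q\ll P^0$ we get $\tK\subseteq\tM_p$. The other claims are the facts just listed. They also show that, for $x\in\tK$, $b(x)=b$ if and only if $x$ is a subgradient of $\psi_q$ at $b$.

\paragraph{(b)}
If $Q^b$ has mean $\mu$, Jensen's inequality gives $\psi_q(b')-\psi_q(b)\ge(b'-b)^T\mu$ for all $b'$. Thus $b=b(\mu)$. Now let $b=b(x)$ and $w\in\tB_q-b$. For $0<t\le1$,
\[
\infty>\E_{Q^b}\Bigl[\frac{e^{tw^TX}-1}{t}\Bigr]=\frac{e^{\psi_q(b+tw)-\psi_q(b)}-1}{t}\ge w^Tx.
\]
As $t\downarrow0$ the integrand decreases to $w^TX$, which is therefore integrable by monotone convergence. Such $w$ span $\R^d$, since $\tB_q$ has interior points. So $X$ has a finite mean under $Q^b$.

\paragraph{(c)}
Let $\cQ$ be steep and $x\in\tK$. By (b), $b(x)$ is interior, so the subgradient $x$ equals $\nabla\psi_q(b(x))$, the mean of $Q^{b(x)}$. Thus $\tM_q=\tK$, and the inverse function theorem gives $\nabla^2I_q=\Sigma_q^{-1}$. Conversely, let $Q^b$ have mean $\mu$ with $b$ on the boundary of $\tB_q$, and let $a\ne0$ be an outward normal there. For small $t>0$, the point $\mu+ta$ lies in $\tK$ and is a subgradient at $b$. By (b), it can be the mean of no member other than $Q^b$. Hence it lies outside $\tM_q$.

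\paragraph{(d)}
Let $x$ range over a compact subset of $\tM_p$. Choose $\epsilon>0$ and $c_0$ such that $I_p\le c_0$ on its closed $\epsilon$-neighborhood. Fenchel's inequality at $x+\epsilon\beta/\|\beta\|$ gives $L_x(\beta)\le c_0-\epsilon\|\beta\|$, so the superlevel sets are uniformly bounded. The map $(x,\beta)\mapsto L_x(\beta)$ is upper semicontinuous on $\tM_p\times\R^d$, with value $-\infty$ for $\beta\notin\tB_p$. Since $\tC$ is closed in $\tB_p$, the superlevel sets are closed as well.

Finally, $\ell$ is finite and convex on $\tM_p$, hence continuous. If $x_k\to x$ in $\tK$, the points $\pi(x_k)$ are therefore bounded. Any limit point $\beta$ satisfies $L_x(\beta)\ge\lim\ell(x_k)=\ell(x)$. So it lies in $\tB_p$, hence in $\tC$, and equals $\pi(x)$. \qed

\end{document}
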